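\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newcommand{\vart}{\mathop{\mathbf{var}}\nolimits_t}
\newcommand{\covt}{\mathop{\mathbf{cov}}\nolimits_t}
\newcommand{\Et}{\mathop{\mathbf{E}{}}\nolimits_t}
\newcommand{\Qmax}{Q_{\mathrm{max}}}
\newcommand{\Rmax}{R_{\mathrm{max}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{The Uncertainty Bellman Equation and Rollouts: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the posterior variance of the Q-values of a fixed policy in an
unknown Markov decision process. O'Donoghue, Osband, Munos and Mnih proved that
this variance is at most the solution of their \emph{uncertainty Bellman
equation} (UBE). In this paper we give a simpler proof of the same bound. We
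move the uncertainty in the transitions into the rewards, so that a sampled
Q-value becomes a fixed average of returns, each of which is a sum of
uncorrelated terms. The theorem follows because the variance of an average is at
most the average of the variances. The argument needs no recursion for the
variance, no law of total variance and no monotonicity of Bellman operators.
\end{abstract}

\section{Introduction}

We consider a reinforcement learning agent that holds a Bayesian posterior over
the rewards and transitions of a Markov decision process (MDP)
\citep{strens2000}. The posterior variance of the Q-values tells the agent where
it has most to learn. However, this variance is awkward to compute, because the
Q-values depend non-linearly on the unknown transition probabilities.

\citet[Theorem~1]{ube} showed that the variance is bounded above by the solution
of a Bellman equation whose rewards are local uncertainties. Their result has
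been carried over to robust control \citep{derman2019} and policy optimization
\citep{imagawa2019}. \citet{zhou2020} found a smaller local uncertainty for
which the bound still holds, and \citet{luis2023} found one, possibly negative,
for which it is an equality. The original proof and these two refinements share
a plan: relate the variance at one time-step to the variance at the next, then
iterate. The work lies in the one-step relation, where a random transition
probability multiplies a random Q-value.

In this paper we iterate first and take the variance only once. The sampled
Q-values are the Q-values of an MDP with \emph{known} transitions, namely the
posterior means, and modified random rewards. Along any fixed path the modified
rewards are uncorrelated, although they need not be independent, so their
variances add. Averaging over paths gives the theorem. In effect, the general
case reduces to the deterministic chain that \citet{ube} use to illustrate their
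result.

The tools are all familiar. Absorbing a change of dynamics into the rewards is
the idea behind the simulation lemma \citep{kearns2002} and the Bellman error
expansion of \citet[Section~5.1]{osband2013}. Dividing by the mean transition
probability before applying Jensen's inequality comes from the appendix of
\citet{ube}. Adding variances along a trajectory is standard when the MDP is
fixed and the trajectory is random \citep{sobel1982,menard2021}, whereas we fix
the trajectory and let the MDP be random. Our contribution is the combination,
which we have not seen used to prove this theorem.

\section{Problem formulation}

We consider an MDP with finitely many states and actions and horizon $H$. At
time-step $h$, action $a$ in state $s$ has mean reward $\mu^h_{sa}$ and leads to
state $s'$ with probability $P^h_{s'sa}$. The policy then picks action $a'$ with
probability $\pi^h_{s'a'}$; we index it as in the Bellman equations of
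\citet{ube}. A \emph{rollout} from $(h,s,a)$ is a sequence
$\tau=(s_h,a_h,\ldots,s_{H+1},a_{H+1})$ that starts at $(s_h,a_h)=(s,a)$ and has
positive probability
\[
w(\tau)=\prod_{l=h}^H P^l_{s_{l+1}s_la_l}\,\pi^l_{s_{l+1}a_{l+1}}.
\]

Recall that Bellman equations compute expected returns. If each transition
carries a reward $c^l_{sas'a'}$, then the system
\begin{equation}
\label{e-bellman}
q^l_{sa}=\sum_{s',a'}\pi^l_{s'a'}P^l_{s'sa}\big(c^l_{sas'a'}+q^{l+1}_{s'a'}\big),
\quad l=1,\ldots,H,\qquad q^{H+1}=0,
\end{equation}
has exactly one solution, since it gives $q^l$ explicitly in terms of $q^{l+1}$.
Substituting each equation into the one before yields
\begin{equation}
\label{e-return}
q^h_{sa}=\sum_\tau w(\tau)\sum_{l=h}^H c^l_{s_la_ls_{l+1}a_{l+1}},
\end{equation}
where $\tau$ ranges over the rollouts from $(h,s,a)$. The Q-values are the case
$c=\mu$.

\section{The uncertainty Bellman equation}

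In this section we state and prove the theorem of \citet{ube}, and then compare
the proof with earlier ones.

\subsection{Posterior variance bound}

Let $\Et$, $\vart$ and $\covt$ denote expectation, variance and covariance given
the history up to episode $t$. Independence is also meant given this history,
and the policy is fixed. A posterior sample $(\hat\mu,\hat P)$ has Q-values
\begin{equation}
\label{e-sample}
\hat Q^h_{sa}=\hat\mu^h_{sa}+\sum_{s',a'}\pi^h_{s'a'}\hat P^h_{s'sa}\hat Q^{h+1}_{s'a'},
\qquad \hat Q^{H+1}=0.
\end{equation}
Write $\bar P=\Et\hat P$. An entry of $\hat P$ with mean zero vanishes almost
surely, and we omit such entries from all sums. From now on \emph{all rollouts
are taken under $\bar P$}, so the weights $w(\tau)$ are not random. The
parameters \emph{downstream} of $(h,s,a)$ are the mean rewards and transition
vectors at the triples $(l,s_l,a_l)$, $h<l\le H$, that occur on its rollouts.

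\begin{assumption}
\label{a-indep}
For each $(h,s,a)$, the mean reward $\hat\mu^h_{sa}$, the transition vector
$\hat P^h_{\cdot sa}$, and the collection of downstream parameters are mutually
independent.
\end{assumption}

This is the property that \citet{ube} draw from their assumption that the MDP is
a directed acyclic graph. They tacitly take the posterior to be independent
across states and between rewards and transitions, as
\citet[Assumptions~2 and~3]{zhou2020} point out. Acyclicity then gives
Assumption~\ref{a-indep}, because no state lies downstream of itself.
Section~\ref{s-indep} shows that the bound is false without the tacit
independence.

\begin{assumption}
\label{a-bounded}
Almost surely $|\hat\mu^h_{sa}|\le\Rmax$ for all $(h,s,a)$.
\end{assumption}

Consequently $|\hat Q^h_{sa}|\le\Qmax=H\Rmax$. The uncertainty Bellman equation is
\begin{equation}
\label{e-ube}
u^h_{sa}=\nu^h_{sa}+\sum_{s',a'}\pi^h_{s'a'}\bar P^h_{s'sa}u^{h+1}_{s'a'},
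\qquad u^{H+1}=0,
\end{equation}
with local uncertainty
\[
\nu^h_{sa}=\vart\hat\mu^h_{sa}+\Qmax^2\sum_{s'}\frac{\vart\hat P^h_{s'sa}}{\bar P^h_{s'sa}}.
\]

Let $\delta^h_{s'sa}=\hat P^h_{s'sa}/\bar P^h_{s'sa}-1$ be the relative error of
a sampled transition probability, and note that it has mean zero. Along a
rollout we abbreviate
\[
\mu_l=\hat\mu^l_{s_la_l},\qquad
\delta_l=\delta^l_{s_{l+1}s_la_l},\qquad
Q_l=\hat Q^l_{s_la_l}.
\]
Our only lemma writes $\hat Q$ and $u$ as averages over the same rollouts.

\begin{lemma}
\label{l-rollout}
Equation~\eqref{e-ube} has a unique solution $u$, and for all $(h,s,a)$
\begin{align}
\hat Q^h_{sa}&=\sum_\tau w(\tau)\,G(\tau),\qquad\text{where}\quad
G(\tau)=\sum_{l=h}^H\big(\mu_l+\delta_lQ_{l+1}\big),\label{e-q-roll}\\
u^h_{sa}&=\sum_\tau w(\tau)\sum_{l=h}^H\big(\vart\mu_l+\Qmax^2\Et\delta_l^2\big).
\label{e-u-roll}
\end{align}
\end{lemma}

\begin{proof}
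Entrywise, $\hat P=\bar P\delta+\bar P$ and
$(\vart\hat P)/\bar P=\bar P\,\Et\delta^2$. So \eqref{e-sample} and
\eqref{e-ube} are both of the form \eqref{e-bellman} with transitions $\bar P$,
the rewards being
\[
\hat\mu^l_{sa}+\delta^l_{s'sa}\hat Q^{l+1}_{s'a'}
\qquad\text{and}\qquad
\vart\hat\mu^l_{sa}+\Qmax^2\Et(\delta^l_{s'sa})^2
\]
respectively. Apply \eqref{e-return}.
\end{proof}

It remains to compare the two averages one rollout at a time.

\begin{theorem}[\citealp{ube}]
\label{t-ube}
Let Assumptions~\ref{a-indep} and~\ref{a-bounded} hold and let $\pi$ be any
policy. Then \eqref{e-ube} has a unique solution $u$, and
$\vart\hat Q^h_{sa}\le u^h_{sa}$ for all $(h,s,a)$.
\end{theorem}

\begin{proof}
Fix a rollout $\tau$ and write out
\[
G(\tau)=\mu_h+\delta_hQ_{h+1}+\mu_{h+1}+\delta_{h+1}Q_{h+2}+\cdots.
\]
Everything to the right of $\delta_l$, including $Q_{l+1}$, is a function of the
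parameters downstream of $(l,s_l,a_l)$. By Assumption~\ref{a-indep}, each
$\mu_l$ and each $\delta_l$ is therefore independent of everything to its right.
It follows that the summands are uncorrelated: this is immediate for $\mu_l$ and
a later summand, and for $\delta_lQ_{l+1}$ and a later summand $Y$ the
covariance is $\Et\delta_l\cdot\Et[Q_{l+1}(Y-\Et Y)]=0$. Now
Lemma~\ref{l-rollout} gives
\begin{equation}
\label{e-main}
\vart\hat Q^h_{sa}
\;\le\;\sum_\tau w(\tau)\vart G(\tau)
\;=\;\sum_\tau w(\tau)\sum_{l=h}^H\big(\vart\mu_l+\vart(\delta_lQ_{l+1})\big)
\;\le\;u^h_{sa},
\end{equation}
where the first step is Jensen's inequality for the square and the last uses
$(\delta_lQ_{l+1})^2\le\Qmax^2\delta_l^2$.
\end{proof}

\subsection{Comparison to earlier proofs}

The proof of \citet{ube} goes through a Bellman inequality for $\vart\hat Q$. To
obtain it they split off the variance of the reward, reweight the remaining sum
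and apply Jensen's inequality. They then decompose the variance of each product
$\hat P\hat Q^{h+1}$, so as to isolate $\vart\hat Q^{h+1}$ with the right
coefficient. An induction using the monotonicity of the Bellman operator turns
the inequality into the theorem.

The shortest alternative we know is that of \citet{zhou2020}. They derive a
sharper Bellman inequality from the law of total variance and Jensen's
inequality (their Lemma~1) and pass to the solution of the corresponding
equation (their Theorem~1). A further estimate is needed to compare that
solution with $u$ (their Theorem~3). The exact recursion of
\citet[Theorems~1 and~2]{luis2023} is compared in turn with that of
\citet{zhou2020}, so it still needs this last estimate to reach
Theorem~\ref{t-ube}. Both papers obtain tighter results for the extra work.

In our proof the variance of a downstream Q-value never appears, so there is
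nothing to isolate and no inequality to propagate. The only recursion is the
substitution \eqref{e-return} that identifies a Q-value with an expected return.
There is one decomposition of variance, which treats rewards and transitions
alike, and one use of convexity. The form of $\nu$ needs no separate estimate,
since its transition term is $\Qmax^2$ times the mean square of $\delta$.

Moreover, both steps are already present in degenerate cases of the theorem. On
a known deterministic chain it bounds the variance of a sum of independent
rewards by the sum of their variances. For one known random transition followed
by an unknown reward it says that variance is convex. Lemma~\ref{l-rollout}
shows that unknown transitions call for no further idea.

\subsection{The role of independence}
\label{s-indep}

Two acyclic examples show that acyclicity cannot replace
Assumption~\ref{a-indep}. In both, $\Rmax=1$ and $\theta=\pm1$ with equal
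posterior probability.

First take a known chain with $H=2$ and mean reward $\theta$ at both steps. At
the root $\hat Q=2\theta$ has variance $4$, while $u=2$. So the bound can fail
when parameters at different states are dependent.

Next take $H=3$ and a root with mean reward $\theta$. With probability
$1/2+\theta/4$ the root leads to a known chain of total reward $2$, and
otherwise to a known chain of total reward $-2$. Again $\hat Q=2\theta$ has
variance $4$, while $u=1+9(1/8+1/8)=13/4$. So the bound can also fail when a
reward and a transition at the same state are dependent.

\section{Estimating the slack}

Although it is not needed for Theorem~\ref{t-ube}, the same rewriting shows what
the bound gives away when the posterior factors completely. Fix a starting
triple $(h,s,a)$. For each triple $x=(l,s_l,a_l)$ with $h\le l\le H$, let $d_x$
be the total weight of the rollouts through $x$, let $\nu_x=\nu^l_{s_la_l}$, and
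let
\[
\tilde\mu_x=\sum_{s',a'}\pi^l_{s'a'}\bar P^l_{s's_la_l}
\big(\hat\mu^l_{s_la_l}+\delta^l_{s's_la_l}\hat Q^{l+1}_{s'a'}\big)
\]
be the modified reward at $x$, averaged over the next state and action.

\begin{proposition}
Let Assumption~\ref{a-bounded} hold, and suppose that all the mean rewards and
transition vectors, over all time-steps, states and actions, are mutually
independent. Then $\vart\tilde\mu_x\le\nu_x$ for every $x$, and
\[
\vart\hat Q^h_{sa}=\sum_x d_x^2\vart\tilde\mu_x,
\qquad
u^h_{sa}=\sum_x d_x\,\nu_x.
\]
\end{proposition}

\begin{proof}
The inequality is the calculation \eqref{e-main} for a single transition.
Applying \eqref{e-return} with rewards $\tilde\mu$ and $\nu$ gives
$\hat Q^h_{sa}=\sum_xd_x\tilde\mu_x$ and the formula for $u$. Now let $y\ne x$
be a triple whose time-step is no earlier than that of $x$. Given all parameters
other than those at $x$, the variable $\tilde\mu_y$ is fixed, and $\tilde\mu_x$
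has the constant conditional mean $\Et\hat\mu^l_{s_la_l}$. Hence the
$\tilde\mu_x$ are uncorrelated, which gives the formula for the variance.
\end{proof}

In other words, the UBE weights each local term by a visit probability where the
true variance uses its square. If the rollouts spread evenly over $N$
state-action pairs at some time-step, then the contribution of that step is
overstated by a factor of at least $N$. Squared weights of this kind appear in
the second-order approximation of \citet{mannor2007}, and in the recursion of
\citet{yue2026} for search trees with independent successor estimates.

\section{Conclusion}

In this paper we reproved the UBE bound by writing the sampled Q-values and the
uncertainties as averages over the same rollouts of the posterior mean MDP.
Variances add along each rollout, and the variance of the average is at most the
average of these sums.

\section*{Appendix}
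\subsection*{Pairwise independence suffices}

The calculation of \citet{ube} uses only two consequences of
Assumption~\ref{a-indep}. For all indices,
\begin{enumerate}
\item[(i)] $\hat\mu^l_{sa}$ is independent of $\hat P^l_{s'sa}\hat Q^{l+1}_{s'a'}$, and
\item[(ii)] $\hat P^l_{s'sa}$ is independent of $\hat Q^{l+1}_{s'a'}$.
\end{enumerate}
Our proof also works if these are taken as the hypothesis in place of
Assumption~\ref{a-indep}. Only the equality in \eqref{e-main} has to be checked.
Let $G_{l+1}$ be the part of $G(\tau)$ from time-step $l+1$ onwards. The cross
terms in $\vart G(\tau)$ are twice the sum over $l$ of
\[
\covt(\mu_l,\ \delta_lQ_{l+1}+G_{l+1})+\covt(\delta_lQ_{l+1},\ G_{l+1}).
\]
By \eqref{e-q-roll} and the bilinearity of covariance, averaging over the part
of the rollout after $(s_{l+1},a_{l+1})$ replaces $G_{l+1}$ with $Q_{l+1}$. The
first covariance becomes $\covt(\mu_l,(1+\delta_l)Q_{l+1})$, which is zero
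by~(i). By~(ii) the second becomes
$\Et\delta_l\cdot\Et[Q_{l+1}(Q_{l+1}-\Et Q_{l+1})]=0$. So the cross terms vanish
on average, as required.

\end{document}
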